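# Lower bounds on MCMC sampling methods for estimating weighted sums in Winnow

Claude

*Autonomous unpublished manuscript*

**Abstract** Winnow learns $K$-term DNF over $n$ attributes with $O(Kn)$ mistakes, but each prediction sums up to $2^n$ weights. Chawla et al. and Tao and Scott estimated this sum by Markov chain Monte Carlo. They left open whether the chains mix rapidly, and in experiments even short chains predicted as well as exact summation. We prove unconditional lower bounds for this method, for a fixed learning rate and the usual thresholds. Each holds with high probability. First, on polynomially many uniformly random examples, whenever the exact sum reaches the threshold, the mixing time from a worst-case start is at least the number of summands divided by $n^{O(\log n)}$. This holds for every target and for the Metropolis, Gibbs and Metropolized Gibbs samplers, with or without parallel tempering. Second, suppose that the chains start at the empty term, burn in for at least $n$ steps and take at most $2^{(1-\epsilon)n}$ steps. Then these samplers make $2^{\Omega(n)}$ mistakes ($2^{\Omega(n/\log n)}$ for Metropolized Gibbs) on a sequence of monotone examples labeled by a single variable. Third, with the same start and budget, any burn-in and no tempering, there is a monotone training set of $O(1/\epsilon)$ examples on which the long-run error rate is $1-2^{-\Omega(n)}$.

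**Keywords** DNF · Winnow · Markov chain Monte Carlo · Parallel tempering · Lower bounds

## 1 Introduction

Tao and Scott (2008) studied how to accelerate the Markov chain Monte Carlo (MCMC) method by which Chawla et al. (2004) run Winnow over all DNF terms. They added an early stopping rule and compared six samplers. The accuracy guarantee for the method assumes that the chains have mixed, and they noted that rapid mixing was not known. Their experiments suggested that it might not be needed, since very short chains predicted as well as brute force summation.

This leaves two ways to improve their results. One could prove rapid mixing on benign data, or one could prove a mistake bound that does not depend on mixing. We give lower bounds against both.

We first consider mixing from a worst-case start. Suppose that the weighted sum of an example has grown to 11 times its initial value after polynomially many mistakes. We show that the chains can then mix in polynomial time only if all but $O(\log n)$ literals of the example occur in a single earlier mistake (Theorem 2). On polynomially many uniformly random examples, every positive prediction has a mixing time nearly as large as the cost of brute force (Theorem 3). Chains started from uniformly random terms make no positive predictions on such data, even with $2^{n/10}$ steps (Theorem 4).

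Our main result concerns chains started at the empty term, when the learner updates on its own mistakes. With a burn-in of at least $n$ steps and any budget up to $2^{(1-\epsilon)n}$ steps per chain, none of the six samplers learns a single variable with polynomially many mistakes (Theorem 5). Brute force evaluates at most $2^n$ weights per trial and makes $O(n)$ mistakes. So in this regime no tuning of the sampler or the sample size improves on the exponent of brute force. For the samplers without tempering we also remove the burn-in assumption, and give a training set of constant size on which training never converges (Theorem 8). Both constructions use monotone examples.

The paper is organized as follows. Section 2 reviews related work, and Sect. 3 specifies the algorithm. Section 4 treats mixing times and uniform starts, and Sect. 5 treats chains started at the empty term. We conclude in Sect. 6. The Appendix contains the part of the proof of Theorem 5 that controls tempering.

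## 2 Related work

### 2.1 Learning DNF formulas

A *literal* assigns a value to one of $n$ attributes. We identify an example $x$ with the set of its specified literals, and a term $P$ with a set of literals. Thus $x$ satisfies $P$ if and only if $P\subseteq x$. The empty term is called the *origin*.

*Example 2.1* (Monotone setting) Each attribute has one literal, and there are $N=2^n$ terms. A *uniform* example contains each literal independently with probability $1/2$.

*Example 2.2* (Conventional setting) Each attribute has two literals, and there are $N=3^n$ terms. A *uniform* example contains one literal of each attribute, chosen independently and uniformly. Tao and Scott allow unspecified attributes, so monotone examples are also legal here.

Learning DNF is hard under assumptions about random satisfiability (Daniely and Shalev-Shwartz 2016), local pseudorandom generators (Daniely and Vardi 2021) and lattices (Vardi 2026). Those results apply to all efficient learners, but they are conditional and need targets of growing size. Our bounds concern one method, need no assumption, and hold for targets that are easy to learn by other means.

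### 2.2 Winnow over all terms

Fix a learning rate $\alpha>1$. Asymptotic constants may depend on $\alpha$ and on the other parameters that a theorem fixes. Let $\varpi(P)$ be the number of past mistakes on positive examples that satisfy $P$, minus the number on negative examples that satisfy $P$. Winnow (Littlestone 1988) predicts 1 on $x$ if and only if
$$W(x)=\sum_{P\subseteq x}\alpha^{\varpi(P)}\ \ge\ \theta .$$
On a $K$-term target it makes at most $\frac{\alpha}{\alpha-1}\frac N\theta+K(\alpha+1)(1+\log_\alpha\theta)$ mistakes (see Khardon et al. 2005, Theorem 2). This is $O(Kn)$ when $\theta=N$. On monotone examples it is $O(Kn)$ for every $\theta\in[2^n,3^n]$, since only $2^n$ terms are ever satisfied.

Khardon et al. (2005) proved that exact simulation of this algorithm is #P-hard. They also forced exponentially many mistakes from the kernel Perceptron, by following a promotion with negative examples that have small pairwise overlaps. The sequence in Theorem 5 borrows that outline. Its mistakes have a different cause, since exact Winnow handles the sequence well.

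### 2.3 Slow mixing and approximate inference

Bhatnagar and Randall (2016) showed that a first-order phase transition makes tempering slow for the mean-field Potts model. Woodard et al. (2009) showed more generally that a narrow mode of substantial probability has this effect. Lemma 1 is a bottleneck argument of their kind. Our contribution in Sect. 4 is that Winnow must create such a mode in order to generalize.

Slow mixing alone does not imply poor predictions, since the weights adapt to the errors of the estimator. Kulesza and Pereira (2007) showed that approximate inference can make the structured Perceptron diverge on separable data. Theorem 8 exhibits a similar failure that survives an exponential sampling budget. We know of no earlier unconditional superpolynomial lower bound on the mistakes of the algorithm considered here.

## 3 The MCMC solution for Winnow

### 3.1 The estimator

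The estimator of Chawla et al. is a telescoping product in the manner of Jerrum and Sinclair (1996). Suppose that $m\ge1$ mistakes have been made, and put
$$\eta=\ln(1+1/m),\qquad r=\lceil(\ln\alpha)/\eta\rceil,\qquad \beta_i=i\eta .$$
At *level* $i\in\{1,\dots,r\}$ a chain runs on the subsets of $x$, with stationary distribution $\pi_i(P)\propto e^{\beta_i\varpi(P)}$. From its samples $P_{i,1},\dots,P_{i,S}$ the algorithm computes
$$X_i=\frac1S\sum_{s=1}^S e^{-\eta\varpi(P_{i,s})},\qquad \hat W=2^{|x|}\prod_{i=1}^r\frac1{X_i}. \tag{1}$$
If $m=0$, then $\hat W=2^{|x|}$. *MCMC-based Winnow* predicts 1 if and only if $\hat W\ge\theta$, and updates on its own mistakes. The early stopping rule of Tao and Scott gives the same prediction from the same samples, so our mistake bounds cover it.

We use the following facts throughout:
$$\ln2\le\eta m\le1,\qquad \ln\alpha\le\beta_r<\ln\alpha+\eta,\qquad r=O(m),\qquad|\varpi(P)|\le m .$$

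### 3.2 The samplers

An *update* of a literal $z\in x$ at level $i$ proposes to insert $z$ if it is absent and to delete it if it is present. Let $\Delta$ be the resulting change in $\varpi$.

- *Metropolis* chooses each literal with probability $1/(|x|+1)$, and otherwise stays where it is. It accepts with probability $\min\{1,e^{\beta_i\Delta}\}$.
- *Gibbs* sweeps through the literals in a fixed order. It accepts with probability $1/(1+e^{-\beta_i\Delta})$.
- *Metropolized Gibbs* sweeps in a fixed order and accepts as Metropolis does.

A *step* performs one such move independently at every level. A *round* is one step for Metropolis and one sweep for the other two samplers.

With *parallel tempering*, disjoint pairs of neighboring levels are chosen before each round, independently of the states. The terms at a chosen pair $i,i+1$ are swapped with probability $\min\{1,e^{\eta(\varpi(P_i)-\varpi(P_{i+1}))}\}$. This includes both the plain and the grouped schemes of Tao and Scott, and choosing no pairs gives the samplers without tempering. A *replica* is a chain's state, followed through the swaps.

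Samples are read at the ends of rounds that are fixed before the trial starts. They may come from one run or from several. We write $T$ for the total number of steps in a trial.

## 4 Lower bounds on mixing

### 4.1 Mixing is slow far from past mistakes

Here we allow more general samplers. A sampler is *$\ell$-local* if each step applies independently at each level $i$ a kernel that preserves $\pi_i$ and changes at most $\ell$ literals. Swaps as above may occur between steps. The six samplers are 1-local, and larger $\ell$ covers blocking.

Let $\tau_{\rm mix}$ be the least $T\ge1$ such that, from every starting configuration, the term at level $r$ after $T$ steps is within variation distance $1/4$ of $\pi_r$. Let $\mathcal C_k$ be the set of terms $P\subseteq x$ satisfied by more than $k$ of the $m$ mistaken examples, counted with multiplicity.

**Lemma 1** *Let $d=|x|$. If $|\mathcal C_0|\le2^{d-1}$ and $W(x)\ge11(2\alpha)^k2^d$, then every $\ell$-local sampler has*
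$$\tau_{\rm mix}\ge\frac{2^d}{4r(n+1)^\ell(2\alpha)^k|\mathcal C_k|}.$$

*Proof* Outside $\mathcal C_k$ we have $e^{\beta_i\varpi(P)}\le(2\alpha)^k$ at every level. The normalizing constant of $\pi_r$ is at least $W(x)/e$. Hence $\pi_r(\mathcal C_k)\ge1-e/11>3/4$.

Let $\mu_i$ be $\pi_i$ conditioned on the complement of $\mathcal C_k$. That complement contains at least $2^{d-1}$ terms with $\varpi=0$, so $\mu_i(P)\le(2\alpha)^k2^{1-d}$ for all $P$.

Start the sampler from $\mu=\prod_i\mu_i$, and kill it when any replica enters $\mathcal C_k$. Steps and swaps preserve $\prod_i\pi_i$, so by induction the law of the surviving process is pointwise at most $\mu$. A replica can enter $\mathcal C_k$ only from a term within distance $\ell$ of it, and there are at most $(n+1)^\ell|\mathcal C_k|$ such terms. The probability of being killed within $T$ steps is therefore at most
$$rT(n+1)^\ell|\mathcal C_k|(2\alpha)^k2^{1-d}.$$
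At $T=\tau_{\rm mix}$ this probability is at least $3/4-1/4$. □

**Theorem 2** *Consider any history, and suppose that $|x\setminus y|\ge d_0$ for every mistaken example $y$. If $W(x)\ge11\cdot2^{|x|}$, then every $\ell$-local sampler has*
$$\tau_{\rm mix}\ge \frac{2^{d_0}}{4rm(n+1)^\ell}.$$

*Proof* We have $|\mathcal C_0|\le m2^{|x|-d_0}$. If $m2^{-d_0}>1/2$, the claimed bound is less than 1. Otherwise apply Lemma 1 with $k=0$. □

For $\theta=3^n$ and $n\ge6$, every positive prediction of exact Winnow meets the condition on $W(x)$. So with polynomial $m$ and constant $\ell$, rapid mixing can justify a positive prediction only within $O(\log n)$ literals of a stored example.

### 4.2 Uniformly random examples

**Theorem 3** *In either setting, let $\theta=N$ and present $t\le n^{O(1)}$ independent uniform examples with arbitrary labels. With probability $1-O(1/n)$, in every trial with $W(x)\ge\theta$, every $\ell$-local sampler has*
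$$\tau_{\rm mix}\ge2^{|x|}\big/n^{O(\ell+\log n)}.$$

*Proof* Except with probability $2^{-\Omega(n)}$, every example has $d=|x|\ge n/3$ and $\theta\ge2^{d+n/3}$. Take $k=\lceil\log_2n\rceil$. Then $\theta\ge11(2\alpha)^k2^d$ for large $n$.

Given $x$, the earlier examples satisfy a term $P\subseteq x$ independently, each with probability $2^{-|P|}$. Counting all earlier examples, mistaken or not, gives
$$\mathrm E|\mathcal C_0|\le t(3/2)^d,\qquad \mathrm E|\mathcal C_k|\le t^{k+1}(1+2^{-k-1})^d\le e\,t^{k+1}.$$
By Markov's inequality and a union bound, with probability $1-O(1/n)$ all trials have $|\mathcal C_0|\le2^{d-1}$ and $|\mathcal C_k|\le en\,t^{k+2}$. Since $r=O(t)$, Lemma 1 gives the result. □

Exact Winnow has $W(x)\ge\theta$ on all but $O(Kn)$ of the positive examples of a $K$-term target. Theorem 3 applies to all of these, while brute force on $x$ evaluates only $2^{|x|}$ weights.

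### 4.3 Uniformly random starts

Annealing usually starts from the uniform distribution. With that start the bottleneck directly prevents learning.

**Theorem 4** *In either setting, let $\theta=N$ and present independent uniform examples with arbitrary labels. Use any sampler of Sect. 3.2 with $T\le2^{n/10}$. Start each chain at a uniformly random term, or where an earlier chain of the same trial stopped. With probability $1-2^{-\Omega(n)}$, MCMC-based Winnow predicts 0 in all of the first $t=\lfloor2^{n/40}\rfloor$ trials.*

*Proof* A trial evaluates at most $2rT$ starting and proposed terms. If $\varpi$ were identically zero, each would be a uniform subset of $x$, and (1) would give $\hat W=2^{|x|}$. The real process can be coupled to agree with this one until it evaluates a term of $\mathcal C_0$.

The fraction of subsets of $x$ in $\mathcal C_0$ is at most $\sum_y2^{-|x\setminus y|}$, summed over earlier examples $y$. Each summand has expectation $(7/8)^n$ in the monotone setting and $(3/4)^n$ in the conventional one. So $\hat W=2^{|x|}$ in all trials, except with probability $O(t^3T)(7/8)^n=2^{-\Omega(n)}$. Finally, each example has $2^{|x|}\ge\theta$ with probability at most $2^{-n}$. □

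## 5 Lower bounds on mistakes from the origin

The short chains of Tao and Scott (2008, Sect. 6.4) explore the neighborhood of the origin. Such chains may begin inside the narrow mode, so Sect. 4 does not show that they predict badly. They suffer from the opposite error. A chain that stays in a narrow mode reports its height but not its width, and (1) then credits that height to all $2^{|x|}$ terms.

Throughout this section $2^n\le\theta\le3^n$, and every run starts at the origin.

### 5.1 Learning a single variable

**Theorem 5** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Use any sampler of Sect. 3.2, with or without parallel tempering, and let $T\le2^{(1-\epsilon)n}$. For Metropolis, take no sample during the first $n$ steps of a run. Let $M=\lfloor2^{cn}\rfloor$ for Metropolis and Gibbs, and $M=\lfloor2^{cn/\ln n}\rfloor$ for Metropolized Gibbs.*

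*There is a fixed sequence of more than $M$ monotone examples, labeled by a single variable, on which every prediction of MCMC-based Winnow is wrong with probability $1-2^{-\Omega(n)}$.*

We first construct the sequence. Put
$$\delta=\frac{\epsilon^2}{1000(1+\ln\alpha)},\qquad b=\lfloor\delta n\rfloor,\qquad \Lambda=(1-\epsilon)n\ln2 .$$
Split the literals into the target literal $z^*$, a set $A$ of size $b$, and a set $Z$ of size $n-b-1$. For $A_1,\dots,A_M\subseteq A$ and $V\subseteq A$, let $v_j(V)=|\{k<j:V\subseteq A_k\}|$. We choose these sets so that:

- **(P1)** $|A_j\setminus A_k|\ge b/8$ whenever $j\ne k$.
- **(P2)** If $v_j(V)\ge36b$ and $a\in A\setminus V$, then $v_j(V\cup\{a\})\le\frac23v_j(V)$.

By Hoeffding's inequality, independent uniform subsets violate (P1) with probability at most $M^2e^{-b/32}$ and (P2) with probability at most $Mb2^be^{-2b}$. So the sets exist when $c$ is small.

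Let $h$ be the largest integer with $e\,2^{b+1}\alpha^h\le\theta$. The sequence consists of $h$ copies of the positive example $A\cup\{z^*\}$, followed by the negative examples $y_j=A_j\cup Z$ for $j=1,\dots,M$.

Fix $j$, and suppose that all predictions before $y_j$ were wrong. Then $m=h+j-1$. Write $v=v_j$, and write each $P\subseteq y_j$ as $V\cup U$ with $V\subseteq A_j$ and $U\subseteq Z$. We have
$$\varpi(P)=h-D(P),\qquad D(P)=h\,\mathbf 1[U\ne\emptyset]+v(V)\in[0,m]. \tag{2}$$
Inserting a literal of $A_j$ never lowers $\varpi$. Call a replica *trapped* if $U=\emptyset$ and *free* otherwise. We will show that the replicas evade the earlier demotions, but that too few of them become free.

Put $\gamma=\eta h\le1$. Then $\beta_ih=\gamma i$, and $\gamma r\le h\ln\alpha+1\le2n$. Call level $i$ *cold* if $\gamma i>\Lambda+\epsilon n/8$, and *hot* otherwise. We take $c$ small enough that $r+1\le e^{\delta n/2}$.

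A probability is *negligible* if it is at most $2^{-c'n}$ for all sufficiently small $c$ and large $n$, where $c'>0$ depends only on $\epsilon$ and $\alpha$. Let $\tau_0$ be step $b$ for Metropolis, and the end of the first round for the other samplers. No sample is taken before $\tau_0$.

**Lemma 6** *Each of the following fails with negligible probability.*

*(a) In a given run, all replicas have $v(V)=0$ at time $\tau_0$.*

*(b) The quantity $\bar v=\frac1S\sum_{s}\sum_i\eta\,v(V_{i,s})$ is at most $\epsilon n/16$.*

*Proof* For $k<j$ let $Y=A_j\setminus A_k$ and $d=|Y|\ge b/8$. Follow one replica, and let $\nu=|P\cap Y|$. The index $k$ contributes to $v(V)$ exactly when $\nu=0$.

Under Gibbs, each literal of $Y$ is absent after its update with conditional probability at most $1/2$. So $\Pr[\nu=0]\le2^{-d}$ at the end of any round.

Under Metropolis, each literal is proposed with probability $p=1/(|y_j|+1)\ge1/n$, and insertions from $Y$ are always accepted. At every level, one step therefore multiplies $2^{-\nu}$ in expectation by at most $1-(d-3\nu)p/2$. Separating the cases $\nu\le d/6$ and $\nu>d/6$ gives
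$$\mathrm E[2^{-\nu'}\mid\text{past}]\le\Big(1-\frac d{4n}\Big)2^{-\nu}+2^{1-d/6}, \tag{3}$$
where $\nu'$ is the next value. From step $b$ on, it follows that
$$\Pr[\nu=0]\le e^{-bd/(4n)}+8n2^{-d/6}=2^{-\Omega(n)}.$$

For both samplers, the expected sum of $v(V)$ over the replicas is thus at most $rM2^{-\Omega(n)}$, at $\tau_0$ and at each sample time. Markov's inequality gives (a) and (b).

Under Metropolized Gibbs, the first sweep inserts all of $A_j$, so (a) follows from (P1). For (b), condition on the start of any sweep at level $i$. If the sweep deletes no literal of $A_j$, it ends with $V=A_j$ and $v(V)=0$. Otherwise the final value of $v$ is at most its value just after the last deletion.

By (P2), a deletion that takes $v$ to at least $w\ge36b$ increases $v$ by at least $w/3$. It is accepted with probability at most $e^{-\beta_iw/3}$. So the final value is at least $w$ with probability at most $be^{-\beta_iw/3}$.

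The levels move independently within a sweep. Hence their final values are dominated by $36b+3(\ln b+E_i)/\beta_i$, where the $E_i$ are independent exponential variables of mean 1. Since $\eta/\beta_i=1/i$ and $\mathrm E e^{E_i/(2i)}\le e^{1/i}$, Jensen's inequality over the samples gives
$$\mathrm E\,e^{\bar v/6}\le\exp\big(6b\beta_r+(1+\ln r)(1+\ln b)\big)\le\exp\big((0.006\epsilon+c+o(1))n\big).$$
Here we used $M\le2^{cn/\ln n}$. As $1/96>0.006$, Markov's inequality gives (b). □

**Lemma 7** *At a given sample time, let $J$ be the number of cold levels that hold a free replica. Then $\Pr[\gamma J>\epsilon n/16]$ is negligible.*

Without tempering this is immediate, because a cold chain leaves the trap with probability at most $Te^{-\gamma i}\le e^{-\epsilon n/8}$. With tempering, a replica can be carried to a hot level and escape there. The Appendix proves the lemma in general.

*Proof of Theorem 5* During the first $h$ trials, all subsets of the example have $\varpi=m$. So $\hat W<e\,2^{b+1}\alpha^m\le\theta$, and all these predictions are wrong.

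Suppose that all predictions before $y_j$ were wrong. By (1) and (2),
$$\ln\hat W=|y_j|\ln2+\beta_rh-\sum_{i=1}^r\ln\Big(\frac1S\sum_se^{\eta D(P_{i,s})}\Big). \tag{4}$$
We use $e^w\le1+2w$ for $w\in[0,1]$. At hot levels it gives $e^{\eta D}\le e^\gamma(1+2\eta v(V))$. At cold levels it gives $e^{\eta D}\le1+2\gamma\mathbf 1[U\neq\emptyset]+2\eta v(V)$. Let $\bar J$ be the average of $J$ over the samples. The last sum in (4) is then at most
$$\Lambda+\epsilon n/8+2\gamma\bar J+2\bar v .$$

We always have $\gamma J\le2n$, so Lemma 7 shows that $\mathrm E(\gamma J-\epsilon n/16)_+$ is negligible. By Markov's inequality, $\gamma\bar J\le\epsilon n/16+1$ except with negligible probability. Together with Lemma 6(b), this bounds the sum by $\Lambda+3\epsilon n/8+2$.

Also $|y_j|\ge n-b-1$ and $\beta_rh\ge\ln\theta-b\ln2-O(1)$. Therefore
$$\ln(\hat W/\theta)\ge\big((\epsilon-2\delta)\ln2-3\epsilon/8\big)n-O(1)>0 .$$
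So $y_j$ is misclassified except with negligible probability. For small $c$, a union bound over $j\le M$ completes the proof. □

The weights themselves are adequate in these trials, since $W(y_j)\le2^b\alpha^h+2^{n-1}<\theta$. All $M$ false positives are due to the estimator.

### 5.2 Repeated passes over a small training set

Theorem 5 uses many distinct examples. In batch training, Winnow instead cycles through a fixed set, and exact Winnow eventually stops making mistakes on it. The next result shows that the estimator can prevent this.

**Theorem 8** *Fix an integer $q\ge3$ and a constant $0<c<(q-2)^2/(q(q+1))$. Let $n$ be a large multiple of $q^2$. Use any of the three samplers without tempering, with any burn-in and $T\le2^{cn}$.*

*There is a list of $2q$ monotone examples, labeled by a monotone DNF with $q$ terms of length $q$, that has the following property. If the list is presented cyclically, then with probability $1-2^{-\Omega(n)}$, for all $t$ simultaneously, at most $O(n)+2^{-\Omega(n)}t$ of the first $t$ predictions are correct.*

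*Proof* Arrange the literals in a $q\times q$ grid of equal blocks. The positive example $x_j$ is row $j$. The negative example $y_k$ consists of everything outside column $k$. The target has one term for each row, containing one literal from each block of that row. The order is $x_1,y_1,\dots,x_q,y_q$.

Choose $\xi\in(0,1/4)$ so small that, with $\kappa=q-2-2\xi$,
$$(c+\xi)\big(q+1+(q+2)\xi\big)/\kappa<1-2/q. \tag{5}$$

Consider a trial after $p$ complete passes. Let $F$ and $G$ count the correct predictions so far on positive and negative examples, and put $g=G-F$. Then $h=\varpi(\emptyset)$ equals $g$ or $g+1$. Call the trial *regular* if $p\ge1/\xi$ and $F\le\xi p$.

Let $u_j$ and $v_k$ count the mistakes on $x_j$ and $y_k$, and let $u=\sum_j u_j$. In a regular trial, a literal $z$ in block $(j,k)$ has
$$h-\varpi(\{z\})=u-u_j-v_k\ge(q-1)p-F-(p+1)\ge\kappa p. \tag{6}$$
A nonempty term lies in at most one row, and $h\ge-F$. Also $h-\varpi(P)\le u$. So every term satisfies
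$$-q(1+\xi)p\le\varpi(P)-h\le(1+2\xi)p. \tag{7}$$

Put $\lambda=(c+\xi)n\ln2$ and $\beta^*=\lambda/(\kappa p)$. Call a regular trial *exceptional* if some chain with $\beta_i>\beta^*$ leaves the origin. By (6), the conditional probability of this, given the past, is at most
$$T\sum_{\beta_i>\beta^*}e^{-\beta_i\kappa p}\le\frac{2^{-\xi n}}{1-e^{-\eta\kappa p}}\le\rho,\qquad \rho=O(2^{-\xi n}).$$
The bound $\rho$ is uniform over trials, because $m\le4qp$ implies $\eta p\ge(\ln2)/(4q)$.

In a regular trial that is not exceptional, apply (7) to the at most $\beta^*/\eta$ remaining levels. Since $|\beta_rh-h\ln\alpha|\le1$, we get
$$-L_-\le\ln\hat W-|x|\ln2-h\ln\alpha\le L_+,$$
where $L_-=q(1+\xi)\lambda/\kappa+1$ and $L_+=(1+2\xi)\lambda/\kappa+1$. Define
$$H=\Big\lceil\frac{\ln\theta-(1-1/q)n\ln2+L_-}{\ln\alpha}\Big\rceil=\Theta(n).$$
In such a trial, a negative example is misclassified if $h\ge H$. A positive example has $(1-2/q)n$ fewer literals, so by (5) it is misclassified if $h\le H+1$.

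Thus a correct prediction in such a trial moves $g$ one unit toward $H$. The same holds in the $O(1)$ initial trials with $p<1/\xi$, where all predictions are 0 and $g<H$.

Let $R_t$ count the exceptional trials among the first $t$, and suppose that all these $t$ trials are initial or regular. The quantity $|g-H|$ starts at $H$, and $(g-H)_+$ starts at 0. Each can increase only in an exceptional trial, and then by at most 1. Every nonexceptional correct prediction lowers the first quantity, and on a positive example it also lowers the second. Hence, after $t$ trials,
$$F+G\le H+2R_t,\qquad F\le R_t. \tag{8}$$

For $k\ge1$ and $t=\lfloor k/\sqrt\rho\rfloor$ we have $\Pr[R_t\ge k]\le\binom tk\rho^k\le(e\sqrt\rho)^k$. Summing over $k$ shows that, with probability $1-O(\sqrt\rho)$, we have $R_t\le\sqrt\rho\,t$ for all $t$.

On this event, (8) gives $F\le4q\sqrt\rho\,p\le\xi p$ whenever $p\ge1/\xi$. By induction every trial after the initial ones is regular. The first inequality of (8) now proves the theorem. □

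For $q=3$, six examples defeat every budget $2^{cn}$ with $c<1/12$. Taking $q=O(1/\epsilon)$ covers $T\le2^{(1-\epsilon)n}$. Exact Winnow makes only $O(qn)$ mistakes on the whole infinite sequence.

## 6 Conclusions and future work

We showed that the chains for Winnow's weighted sums do not mix rapidly from worst-case starts, even on uniformly random examples. We also showed that, for the starts and burn-in times stated above, MCMC-based Winnow can fail on very simple targets with a budget whose exponent is arbitrarily close to that of brute force. These bounds are asymptotic and do not conflict with the measurements of Tao and Scott. They show that the observed parity with brute force cannot become a distribution-free guarantee for this algorithm.

Several questions remain. Section 5 uses examples with different numbers of specified attributes, and we have not proved the same bounds for fully specified examples. We do not know whether the factor $\log n$ for Metropolized Gibbs can be removed from Theorem 5. Our results also leave room for other initial weights and other estimators. Finally, for which targets do short chains from the origin learn under the uniform distribution? By Theorem 3, a proof that they do cannot rest on rapid mixing from all starts.

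## Appendix: How many replicas leave the trap?

We prove Lemma 7, working within one run of the trial on $y_j$. The idea is to bound the entropy of a free replica by the number of times at which it could have escaped.

Whenever an update of a literal $z\in Z$ leaves a replica with $U=\{z\}$, give that replica the current step number as its *stamp*. A trapped replica has no stamp, and stamps move with their replicas. Every free replica then has a stamp $\sigma$.

A stamp can be lost or replaced only from a state with $|U|=1$. Until that happens, $U$ follows the *flat walk*, by which we mean the sampler's dynamics on subsets of $Z$ when all weights are equal. The flat walk depends neither on the level nor on $V$.

Let $\mathcal G$ be the event in Lemma 6(a).

**Lemma 9** *Fix a time $\tau\ge\tau_0$, a set $I$ of levels and stamps $(\sigma_i)_{i\in I}$. The probability that $\mathcal G$ holds and that the free replicas at time $\tau$ are exactly those at the levels in $I$, with these stamps, is at most*
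$$4^{br}\prod_{i\in I}e^{-\gamma i}.$$

*Proof* We construct functions $\psi_\tau\ge0$, independent of the level. They equal 1 on the trapped state, and on free states they satisfy
$$\sum_{U\neq\emptyset}\psi_\tau(U,\sigma)\le1\ \text{ for each }\sigma,\qquad \sum_\sigma\psi_\tau(U,\sigma)\le1\ \text{ for each }U. \tag{9}$$
Put
$$\mu_{i,\tau}(U,\sigma)=e^{-\gamma i\mathbf 1[U\ne\emptyset]}\psi_\tau(U,\sigma).$$
We require that step $\tau+1$ at level $i$ send $\mu_{i,\tau}$ to a measure that is pointwise at most $\mu_{i,\tau+1}$. This is meaningful because, by (2), the transition of $(U,\sigma)$ in a step does not depend on $V$.

Let $\psi_0$ vanish on free states. For a self-loop or an update in $A_j$, leave $\psi$ unchanged. An update of $z\in Z$ acts separately on the pair $\{\emptyset,\{z\}\}$ and on its complement.

- On the complement it keeps stamps and applies a doubly stochastic matrix that is independent of the level. Apply that matrix to each $\psi_\tau(\cdot,\sigma)$.
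- On the pair, the masses summed over stamps are at most $1$ and $e^{-\gamma i}$, by (9). The update preserves the measure $(1,e^{-\gamma i})$, so these bounds persist. All mass now at $\{z\}$ has stamp $\tau+1$. Set $\psi_{\tau+1}(\{z\},\sigma)=\mathbf 1[\sigma=\tau+1]$.

Both conditions in (9) are preserved. For Metropolis, average this construction over the choice of literal.

Now consider the joint law of the pairs $(U_i,\sigma_i)$ at all levels. Initially it equals $\prod_i\mu_{i,0}$. A step preserves any bound of the form $C\prod_i\mu_{i,\tau}$.

After a proposed swap, the probability of a configuration is at most the sum of the earlier probabilities of that configuration and of its transposition. So each proposal multiplies $C$ by at most $1+e^\gamma\le4$, whatever the sets $V_i$ are. There are at most $br/2$ proposals by time $\tau_0$, so at that time we may take $C=2^{br}$.

On $\mathcal G$ all $v(V_i)$ vanish at time $\tau_0$. Hence at $\tau=\tau_0$ the law of the full configuration, restricted to $\mathcal G$, is pointwise at most
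$$2^{br}\prod_{i=1}^r e^{-\beta_iv(V_i)}\mu_{i,\tau}(U_i,\sigma_i)=2^{br}\prod_{i=1}^r e^{-\beta_iD(P_i)}\,\psi_\tau(U_i,\sigma_i). \tag{10}$$

This bound persists at all later times. An update in $A_j$ preserves the measure $e^{-\beta_iv(V)}$, and updates in $Z$ were treated above. Swaps are reversible with respect to $\prod_ie^{-\beta_iD(P_i)}$ and do not change $\prod_i\psi_\tau(U_i,\sigma_i)$, so they preserve (10).

Finally, sum (10) over the at most $2^{br}$ choices of the $V_i$, and over the nonempty $U_i$ for $i\in I$, using (9). □

Allowing $T$ possible stamps for every free replica would be too wasteful. The next lemma shows that the first escapes happen early and are permanent.

**Lemma 10** *Use Metropolis or Gibbs, and let $t_k=e^{\gamma k+\delta n}$. Except with negligible probability, at every time in the run and for every $k$, the $k$th smallest stamp, if there is one, is at most $t_k$.*

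*Proof* Let $L=n^2$. Call a replica *settled* from the first time that it has kept one stamp for $L$ steps.

After $L$ steps from any state, the flat walk gives each subset of $Z$ probability at most $2^{1-|Z|}$. For Gibbs it is exactly uniform. For Metropolis its kernel is symmetric, with eigenvalues $1-2pa$ for $0\le a\le|Z|$, where $p=1/(|y_j|+1)$. Those with $a\ge1$ have absolute value at most $1-2/n$, which gives the bound.

Losing a stamp requires $|U|=1$. A union bound over replicas and steps shows that some settled replica loses its stamp with probability at most $rTn2^{1-|Z|}$. This is negligible. It therefore suffices to show that $k$ replicas are settled by time $t_k$, for every $k\le r$ for which the run lasts that long.

Divide time into blocks of whole rounds, each of length between $L+n$ and $2L$. Suppose that fewer than $k$ replicas are settled when a block begins. Then some unsettled replica is at a level at most $k$, and it performs its next round at a level at most $k+1$. We claim that it becomes settled within the block with conditional probability at least $e^{-\gamma k}/24$.

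Consider Metropolis first. If the replica is trapped, it becomes free in the next step with probability at least $e^{-\gamma(k+1)}/2$. While it is free, all insertions from $Z$ are accepted, so (3) applies with $\nu=|U|$ and $d=|Z|$. Stopping when $U=\emptyset$ shows that it returns within $L$ steps with probability at most $1/2+L2^{1-|Z|/6}\le3/4$. The claim follows because $\gamma\le1$.

Under Gibbs, the first literal of $Z$ in the sweep is present after its update with probability at least $e^{-\gamma(k+1)}/2$. In that case the rest of the sweep keeps the stamp and makes the other coordinates of $U$ uniform. The stamp then survives $L$ further steps with probability at least $1-Ln2^{1-|Z|}$. This proves the claim.

The first $t_k$ steps contain $k$ disjoint stretches of $\lfloor t_k/(2Lk)\rfloor$ blocks. As long as fewer than $k$ replicas are settled, a stretch fails to settle a new one with conditional probability at most
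$$\exp\Big(-\Big\lfloor\frac{t_k}{2Lk}\Big\rfloor\frac{e^{-\gamma k}}{24}\Big)\le\exp\Big(-\frac{e^{\delta n/2}}{96L}\Big),$$
where we used $k\le r\le e^{\delta n/2}$. A union bound over the stretches and over $k$ finishes the proof. □

*Proof of Lemma 7* Let the free levels at the sample time be $I=\{i_1<\dots<i_{|I|}\}$. All stamps are at most $T\le e^\Lambda$. For Metropolis and Gibbs, the number of stamp vectors on $I$ that obey Lemma 10 is therefore at most
$$|I|!\prod_{k=1}^{|I|}\min\{t_k,e^\Lambda\}. \tag{11}$$

Under Metropolized Gibbs, a free replica flips every literal of $Z$ in turn, so it is trapped again within two sweeps of its escape. Each stamp then has at most $2n$ possible values, and (11) bounds the number of stamp vectors in this case too.

Since $i_k\ge k$, each factor $\min\{t_k,e^\Lambda\}e^{-\gamma i_k}$ is at most $e^{\delta n}$. If $i_k$ is cold, the factor is at most $e^{-\epsilon n/8}$. Moreover, $\gamma J>\epsilon n/16$ implies $J>\epsilon r/32$, because $\gamma r\le2n$.

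Multiply (11) by the bound of Lemma 9 and sum over $I$, using $\sum_I|I|!\le(r+1)^r$. Apart from the negligible failure probabilities in Lemmas 6(a) and 10, the probability that $\gamma J>\epsilon n/16$ is at most
$$\big(4^b(r+1)e^{\delta n}\big)^r e^{-\epsilon^2rn/256}\le\exp\big(rn(3\delta-\epsilon^2/256)\big).$$
This is negligible because $\delta\le\epsilon^2/1000$. □

## References

Bhatnagar, N., & Randall, D. (2016). Simulated tempering and swapping on mean-field models. *Journal of Statistical Physics*, *164*, 495–530. arXiv:1508.04521.

Chawla, D., Li, L., & Scott, S. D. (2004). On approximating weighted sums with exponentially many terms. *Journal of Computer and System Sciences*, *69*(2), 196–234.

Daniely, A., & Shalev-Shwartz, S. (2016). Complexity theoretic limitations on learning DNF's. In *Proceedings of the 29th conference on learning theory*.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Proceedings of the 34th conference on learning theory*.

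Jerrum, M., & Sinclair, A. (1996). The Markov chain Monte Carlo method: An approach to approximate counting and integration. In D. Hochbaum (Ed.), *Approximation algorithms for NP-hard problems* (pp. 482–520). PWS.

Khardon, R., Roth, D., & Servedio, R. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, *24*, 341–356.

Kulesza, A., & Pereira, F. (2007). Structured learning with approximate inference. In *Advances in neural information processing systems 20*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, *2*(4), 285–318.

Tao, Q., & Scott, S. D. (2008). Improved MCMC sampling methods for estimating weighted sums in Winnow with application to DNF learning. *Machine Learning*, *73*, 107–132.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

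Woodard, D. B., Schmidler, S. C., & Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electronic Journal of Probability*, *14*, 780–804.
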